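\documentclass{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zm}{Z_G^{\rm mix}}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\trho}{\tilde\rho}
\newcommand{\tp}{\tilde p}
\newcommand{\tPhi}{\tilde\Phi}

\title{Five States Are Critical for Fixed Points of Typical\\ Cellular Automata on Random Graphs of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a typical outer-totalistic cellular automaton has fixed points on a random $d$-regular graph. The rule is drawn uniformly among those with $q$ states. The size of the graph tends to infinity first, and then $d$ does. The answer changes at $q=5$. With two, three or four states, almost every rule has exponentially many fixed points. With six or more states, half of the rules have exponentially many, and the other half have none, apart possibly from nearly homogeneous ones. With five states, the corresponding proportion lies strictly between $1/2$ and $1$ and is determined by a Gaussian field on $\mathbb R^4$. In each case we find the asymptotic law of the annealed entropy of the fixed points that are not nearly homogeneous. For almost every rule we prove that it is their true entropy whenever it is positive, that these fixed points have an overlap gap, and that all of their clusters are frozen.
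\end{abstract}

\section*{Introduction}

A cellular automaton is given by a finite table, and a classical way to explore such automata is to go through all tables of a given size \cite{Wolfram}. On graphs the natural tables are the outer-totalistic ones, in which a node sees its own state and the number of its neighbors in each state \cite{MH,BHZ}. Koller, Behrens and Zdeborov\'a \cite{KBZ} used the cavity method to take a census of their fixed points on random regular graphs. Of the $136$ non-equivalent binary rules of degree $3$, they find that twenty have no fixed point and eight are in a phase with one step of replica symmetry breaking. For two of these eight, the quenched entropy is smaller than the annealed one. They also examine degree $4$, and mention larger alphabets as an extension.

In this paper we ask what this census converges to when the degree grows. The question is delicate because a random rule sits on the satisfiability threshold. With $q$ states and $N$ nodes there are $q^N$ configurations, and each node is left unchanged with probability about $1/q$. The entropy therefore vanishes to leading order, and the existence of fixed points is decided by the fluctuations of the table.

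Two scales compete. The nodes consult about $d^{(q-1)/2}$ entries of the table, so the fraction of favorable entries fluctuates by $\sigma\asymp d^{-(q-1)/4}$. A configuration can reach a fresh part of the table by shifting the densities of the states by $d^{-1/2}$, at an entropy cost of order $1/d$. For $q\le4$ this cost is negligible compared with $\sigma$, and some accessible part of the table is favorable. For $q\ge6$ it is prohibitive, and a single Gaussian variable decides. The two scales coincide at $q=5$.

We prove that this picture is correct, with sharp constants. For example, almost every binary rule of large degree has $e^{N\phi+o(N)}$ fixed points with high probability, where
\[
\phi=(1+o(1))\,\sqrt{\tfrac38\log d}\;(\pi d)^{-1/4}.
\]
Apart from the nearly homogeneous ones, all of them lie in frozen clusters. Freezing, which is the exception at $d=3$, is thus typical at large degree.

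Section~\ref{sec:bg} gives the definitions and discusses related work. Section~\ref{sec:ann} reduces the annealed entropy to the maximum of a random field. Section~\ref{sec:class} states the classification and derives the limit laws. Section~\ref{sec:quenched} shows that the annealed entropy is attained, and Section~\ref{sec:frozen} treats clustering and freezing. The appendices contain the remaining proofs.

\section{Background and Notation}\label{sec:bg}

\paragraph{Outer-totalistic rules.}
Fix $q\ge2$ and $S=\{1,\dots,q\}$. A \emph{count vector} is a vector $k\in\mathbb Z_{\ge0}^S$ with sum $d$. A \emph{rule} $F$ assigns a new state $F(a,k)\in S$ to each state $a$ and count vector $k$. Put $f_a(k)=\mathbf 1\{F(a,k)=a\}$. In a configuration $\mathbf s\in S^N$ on a $d$-regular graph $G$, node $i$ is \emph{satisfied} if $f_{s_i}(k_i)=1$, where $k_i$ counts the states of its neighbors. A \emph{fixed point} is a configuration in which all nodes are satisfied.

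We draw $F$ uniformly, so the $f_a(k)$ are independent Bernoulli variables with mean $1/q$. For $q=2$ this is a uniform word of length $d+1$ in the symbols \texttt{0}, \texttt{1}, \texttt{+}, \texttt{-} of \cite{KBZ}.

\paragraph{The two limits.}
A statement holds for \emph{almost all rules} if the proportion of rules satisfying it tends to $1$ as $d\to\infty$. For a given rule, it holds \emph{with high probability} (w.h.p.) if its probability over $G$ tends to $1$ as $N\to\infty$ with $dN$ even.

We generate $G$ by a uniform matching of $n=dN$ half-edges, and count neighbors with multiplicity. Expectations over $G$ refer to this configuration model. For fixed $d$, the graph is simple with probability bounded away from $0$. Hence all statements that hold w.h.p.\ also hold for the uniform simple $d$-regular graph.

Constants $c,C>0$ depend only on $q$ and may change from line to line. Throughout, $d$ is large in terms of $q$. The symbols $O$ and $o$ refer to $d\to\infty$, except in estimates explicitly concerned with $N\to\infty$, where they may depend on the rule. The basic scales are
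\begin{equation}\label{eq:sigma}
\sigma^2=\Big(1-\frac1q\Big)\,q^{q/2}\,(4\pi d)^{-(q-1)/2},\qquad \eps=\sigma\sqrt{\log d}.
\end{equation}

\paragraph{Number of fixed points.}
Call a configuration \emph{nearly homogeneous} if one state occupies more than $dN/(d+1)$ nodes, and \emph{mixed} otherwise. Let $Z_G$ count all fixed points and $\Zm$ the mixed ones.

Write $e_a$ for the $a$th unit vector. The rule has no homogeneous fixed point exactly when $f_a(de_a)=0$ for all $a$. In that case every fixed point is mixed. Indeed, each of the $N_a$ nodes in state $a$ needs a neighbor in another state, so $N_a\le d(N-N_a)$.

\paragraph{Further notation.}
We write $H$ for entropy, $h$ for binary entropy, $D$ for relative entropy and $|\cdot|$ for the Euclidean norm. Let $u$ be the uniform law on $S$. For a law $p$ on $S$ put $m(p)=1-\max_a p(a)$, and let $\cP=\{p:\min_a p(a)\ge 1/(2q)\}$. Under $\PP_p$ we draw $d$ independent states with law $p$. Their count vector is $K$, and $Y=(K-dp)/\sqrt d$ lies in the space $V$ of vectors with zero sum.

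Besides Pinsker's inequality we use the following bound, valid for any event $B$:
\begin{equation}\label{eq:half}
p(B)\le\rho(B)/2\quad\Longrightarrow\quad D(p\|\rho)\ge\rho(B)/8 .
\end{equation}

\paragraph{Relation to other problems.}
In a Kauffman network every node has its own random rule, and the mean number of fixed points is exactly one \cite{Drossel}. Marcus, Turner, Bunin and Derrida \cite{MTBD} find that the first two moments stay bounded, away from transitions, in this and several other models on sparse directed graphs. Here all nodes share one rule, so the fluctuations of its table are multiplied by $N$ in the exponent.

The functional $\Phi$ below is a maximized form of the star--edge entropy. Backhausz, Bordenave and Szegedy \cite{BBS} show that a second moment condition on this entropy yields configurations with approximately prescribed local statistics. Our task is to verify such a condition for a typical rule, at an entropy that tends to zero with $d$, and to obtain exact fixed points. For the second step we use small subgraph conditioning \cite{RW,Janson}, as was done for colorings \cite{CEH}, spin systems \cite{GSV} and regular occupation problems \cite{PP}.

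Freezing and overlap gaps for threshold rules are studied in \cite{BAKZ}, which also uses expansion to prove freezing. Reading off clustering from a negative pair entropy at small distances is a standard idea, see e.g.\ \cite{APZ}. We know of no earlier result on the fixed points of a uniformly random shared rule at large degree, or on the role of $q=5$.

\section{Annealed Entropy of a Typical Rule}\label{sec:ann}

\paragraph{Types.}
We will also count pairs of configurations, so consider a general alphabet $A$ with weights $w_\alpha(k)\in[0,1]$, $\alpha\in A$. Given a configuration, label each half-edge by the pair (own state, state at the other end). The \emph{type} $\mu$ is the empirical law of the labels. It is a symmetric law on $A^2$. We write $\rho$ for its marginal and $p_\alpha=\mu(\alpha,\cdot)/\rho_\alpha$, and we omit terms with $\rho_\alpha=0$ from all sums. Define
\[
I(\mu)=D(\mu\|\rho\otimes\rho)=\sum_\alpha\rho_\alpha D(p_\alpha\|\rho),\qquad
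J_\alpha(p)=-\inf_\theta\,\log\E_p\big[w_\alpha(K)e^{\theta\cdot Y}\big],
\]
\begin{equation}\label{eq:Phi}
\Phi(\mu)=H(\rho)-\frac d2I(\mu)-\sum_\alpha\rho_\alpha J_\alpha(p_\alpha).
\end{equation}

Let $Z_\mu$ be the sum of $\prod_iw_{s_i}(k_i)$ over the configurations of type $\mu$. It vanishes unless $\mu$ is \emph{admissible}, meaning that $N\rho$ and $n\mu$ are integral and the diagonal of $n\mu$ is even. There are polynomially many admissible types. The weights are \emph{aperiodic} if, for each $\alpha$, the differences of the vectors $k$ with $w_\alpha(k)>0$ generate all integer vectors with zero sum. The following standard estimate is derived in Appendix~\ref{app:first}.

\begin{lemma}\label{lem:first}
As $N\to\infty$, $\E Z_\mu\le N^{O(1)}e^{N\Phi(\mu)}$ uniformly in $\mu$. Suppose that the weights are aperiodic, that $\mu^\circ$ has positive entries, and that the infima defining $\Phi(\mu^\circ)$ are attained. Then $\Phi$ is smooth near $\mu^\circ$, and there are admissible types $\mu^\circ+O(1/N)$. Moreover, $\E Z_\mu\asymp N^{-\ell/2}e^{N\Phi(\mu)}$ uniformly over admissible $\mu$ near $\mu^\circ$, where $\ell$ is the dimension of the set of types.
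\end{lemma}

Unless stated otherwise, $A=S$ and $w_a=f_a$. A type is mixed if $m(\rho)\ge1/(d+1)$. We set
\[
\phi=\sup\{\Phi(\mu):\mu\text{ mixed}\}.
\]
This number depends only on the rule.

\paragraph{Typical rules.}
The variables $\xi_a(k)=qf_a(k)-1$ are independent, bounded and centered, with variance $q-1$. Put $X_a(p)=\E_p\,\xi_a(K)$. For a law $\tp$ on $S^2$, let $K'$ and $K''$ be the count vectors of the first and second coordinates of $d$ independent samples. The next two lemmas are proved in Appendix~\ref{app:typ}.

\begin{lemma}\label{lem:typ}
Almost all rules have the following properties, for all $a,b\in S$.
\begin{itemize}
\item[(R1)] $|\E_p[\xi_a(K)\,Y^j e^{\theta\cdot Y}]|\le C\eps$ for $p\in\cP$, $|\theta|\le1$ and all monomials $Y^j$ of degree at most $2$.
\item[(R2)] $|\E_{\tp}[\xi_a(K')\xi_b(K'')]-(q-1)\mathbf 1_{a=b}\PP_{\tp}(K'=K'')|\le C\eps$ if both marginals of $\tp$ lie in $\cP$.
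\item[(R3)] $|X_a(p)|\le C(\log d)^{-1/4}$ if $m(p)\ge(\log d)^3/d$.
\item[(R4)] $\E_pf_a(K)\le1-d^{-1/10}$ if $m(p)\ge1/(4d)$.
\item[(R5)] $f_a(k^*+e_b-e_1)=1$, for one count vector $k^*$ that does not depend on $a,b$ and has all entries at least $2$.
\end{itemize}
\end{lemma}

We call such rules \emph{typical}. By (R5) their weights $f_a$ are aperiodic.

\begin{lemma}\label{lem:tilt}
For a typical rule and $p\in\cP$, the infimum defining $J_a(p)$ is attained at a unique $\theta\in V$, and
\begin{equation}\label{eq:J}
J_a(p)=\log q-X_a(p)+O(\eps^2),\qquad |\nabla X_a(p)|\le C\eps\sqrt d,\qquad \|\nabla^2J_a(p)\|\le C\eps d .
\end{equation}
The function $g_{a,p}=f_a(K)e^{\theta\cdot Y+J_a(p)}$ is a probability density with respect to $\PP_p$, and $\E_p\,g_{a,p}^2\le C$. Under this \emph{tilted law} each of the $d$ states has law $p$, and any two of them have joint law $p\otimes p+O(\eps/d)$.
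\end{lemma}

\paragraph{Reduction to a random field.}
Let $\bar X=\frac1q\sum_aX_a$. To the accuracy we need, the correlations between neighbors play no role in $\phi$.

\begin{lemma}\label{lem:ann}
For a typical rule, every mixed type with $\Phi(\mu)\ge\min(\phi,0)-\eps$ satisfies
\begin{equation}\label{eq:bal}
|\rho-u|^2+d\,I(\mu)\le C\eps .
\end{equation}
The supremum $\phi$ is attained, $\frac1N\log\E\Zm\to\phi$ as $N\to\infty$, and
\begin{equation}\label{eq:field}
\phi=\max_{\rho\in\cP}\big[\bar X(\rho)-D(\rho\|u)\big]+O(\eps^{3/2}).
\end{equation}
\end{lemma}

\begin{proof}
If all $p_a$ lie in $\cP$, then \eqref{eq:J} gives
\begin{equation}\label{eq:exp}
\Phi(\mu)=-D(\rho\|u)-\frac d2I(\mu)+\sum_a\rho_aX_a(p_a)+O(\eps^2).
\end{equation}
Taking $\mu=u\otimes u$ and using (R1), we get $\phi\ge-C\eps$.

Now let $\mu$ be mixed with $\Phi(\mu)\ge-C\eps$, and put $m=m(\rho)$. Choosing $\theta=0$ in the definition of $J_a$ gives
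\[
\Phi(\mu)\le H(\rho)-\sum_a\rho_aB_a,\qquad B_a=\frac d2D(p_a\|\rho)-\log\E_{p_a}f_a(K).
\]
Both terms of $B_a$ are nonnegative. If $m(p_a)<m/2$, we apply \eqref{eq:half} to the complement of the most likely state of $p_a$, and get $B_a\ge dm/16$. Otherwise (R4) applies. In both cases $B_a\ge d^{-1/10}$. Hence $H(\rho)\ge d^{-1/10}/2$, which forces $m\ge d^{-1/5}$.

The same two cases, now with (R3) in place of (R4), give $B_a\ge\log q-o(1)$. Thus $\rho=u+o(1)$. Also $I(\mu)\le C/d$, because $J_a\ge0$. By Pinsker's inequality $|p_a-\rho|\le C\sqrt{I(\mu)}$, so $p_a\in\cP$. Now \eqref{eq:exp} and (R1) imply \eqref{eq:bal}.

The region \eqref{eq:bal} is compact and $\Phi$ is continuous on it, so $\phi$ is attained. Lemma~\ref{lem:first} then gives the limit of $\frac1N\log\E\Zm$. On this region, \eqref{eq:J} yields
\[
\sum_a\rho_aX_a(p_a)=\bar X(\rho)+O\big(\eps\sqrt{dI(\mu)}+\eps|\rho-u|\big)=\bar X(\rho)+O(\eps^{3/2}).
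\]
This proves the upper bound in \eqref{eq:field}. A maximizer $\rho$ of the right side of \eqref{eq:field} has $|\rho-u|^2\le C\eps$ by (R1). The type $\rho\otimes\rho$ then gives the lower bound.
\end{proof}

\section{Classification of Outer-totalistic Rules for Large \texorpdfstring{$d$}{d}}\label{sec:class}

Let $W$ be the smooth centered Gaussian field on $\mathbb R^4$ with covariance $e^{-|y-y'|^2/4}$. Define
\[
\kappa=\frac{5^{3/4}}{2\pi},\qquad M=\max_{y\in\mathbb R^4}\Big[\kappa W(y)-\frac{|y|^2}2\Big],\qquad\beta=\PP(M>0).
\]

\begin{theorem}\label{thm:main}
Fix $q\ge2$.
\begin{itemize}
\item[(A)] For a uniformly random rule, as $d\to\infty$,
\begin{align*}
\frac{\phi}{\sigma\sqrt{\log d}}&\to\frac12\sqrt{(q-1)(5-q)}&&\text{in probability, if }q\le4,\\
d\,\phi&\to M&&\text{in distribution, if }q=5,\\
\phi/\sigma&\to\mathcal N(0,1)&&\text{in distribution, if }q\ge6.
\end{align*}
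The law of $M$ has no atoms, and $1/2<\beta<1$.
\item[(B)] For almost all rules, either $\phi<0$ and $\Zm=0$ w.h.p., or $\phi>0$ and $\frac1N\log\Zm\to\phi$ in probability as $N\to\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:census}
As $d\to\infty$, the proportions of rules for which the following hold w.h.p.\ converge to the values shown.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$q=2,3,4$&$q=5$&$q\ge6$\\
\midrule
Exponentially many mixed fixed points&$1$&$\beta$&$1/2$\\
No mixed fixed point&$0$&$1-\beta$&$1/2$\\
No fixed point at all&$0$&$(4/5)^5(1-\beta)$&$(1-1/q)^q/2$\\
\bottomrule
\end{tabular}
\end{center}
For $q\le4$ and almost all rules, $\frac1N\log Z_G\to\phi$ in probability and $\frac1N\log\E Z_G\to\phi$.
\end{corollary}

We prove part (A) and deduce the corollary here. Part (B) is proved in Section~\ref{sec:quenched}.

\paragraph{Rescaling.}
For $y\in V$ put $\rho_y=u+y/\sqrt{qd}$ and
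\[
W_d(y)=\frac{\bar X(\rho_y)}\sigma=\frac1{q\sigma}\sum_{a,k}\PP_{\rho_y}(K=k)\,\xi_a(k).
\]
The maximum in \eqref{eq:field} is attained in a ball $|y|^2\le Cd\eps$. On this ball $D(\rho_y\|u)=|y|^2/(2d)+O(\eps^{3/2})$. Since $\eps^{3/2}=o(\sigma)$, every typical rule satisfies
\begin{equation}\label{eq:scaled}
\frac\phi\sigma=\max_{|y|^2\le Cd\eps}\Big[W_d(y)-\frac{|y|^2}{2d\sigma}\Big]+o(1).
\end{equation}
By \eqref{eq:J}, $W_d$ is $C\sqrt{\log d}$-Lipschitz on the ball for such a rule.

Over a uniformly random rule, $W_d(y)$ is a sum of independent centered terms. Each is $O(\sigma)$, because $\max_k\PP_p(K=k)\le C\sigma^2$ for $p\in\cP$. To find the covariance, consider the difference of independent multinomial vectors with parameters $\rho_y$ and $\rho_{y'}$. It has mean $\sqrt{d/q}\,(y-y')$ and covariance $(2+o(1))d/q$ times the identity of $V$. It lives on a lattice of covolume $\sqrt q$. The local limit theorem and \eqref{eq:sigma} give
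\begin{equation}\label{eq:cov}
\operatorname{Cov}(W_d(y),W_d(y'))=\frac{q-1}{q\sigma^2}\sum_k\PP_{\rho_y}(K=k)\PP_{\rho_{y'}}(K=k)=e^{-|y-y'|^2/4}+o(1),
\end{equation}
uniformly over the ball when $|y-y'|$ is bounded.

\paragraph{Six or more states.}
Here $d\eps\log d\to0$. By \eqref{eq:scaled} and the Lipschitz bound, $\phi/\sigma=W_d(0)+o(1)$ for typical rules. Lindeberg's theorem gives the normal limit.

\paragraph{At most four states.}
Put
\[
L=\frac{q-1}2\log(d\sigma)=\Big(\frac{(q-1)(5-q)}8+o(1)\Big)\log d .
\]
We use Kolmogorov's exponential bounds \cite[Theorem 5.2.2]{Stout}. If a sum of independent centered terms bounded by $b$ has variance $1+o(1)$, and if $t\to\infty$ with $bt\to0$, then the sum exceeds $t$ with probability $e^{-(1+o(1))t^2/2}$.

The ball in \eqref{eq:scaled} has a net of mesh $1/\log d$ with $e^{(1+o(1))L}$ points. A union bound and the Lipschitz bound give $\phi/\sigma\le(1+o(1))\sqrt{2L}$ for almost all rules.

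For the lower bound, choose $e^{(1-o(1))L}$ points with $|y|^2\le d\sigma$ and mutual distances at least $3\log d$. The penalty in \eqref{eq:scaled} is at most $1/2$ at these points. At each of them, keep only the terms of $W_d(y)$ with $|k-d\rho_y|\le\sqrt{d/q}\,\log d$. By Hoeffding's inequality this changes $W_d(y)$ by at most $C\sigma^{-1}e^{-c\log^2d}=o(1)$, for every rule. The truncated sums use disjoint entries of the table, so they are independent. For fixed $\eta\in(0,1)$, each exceeds $(1-\eta)\sqrt{2L}$ with probability $e^{-((1-\eta)^2+o(1))L}$. Hence one of them does, with probability $1-o(1)$. Thus $\phi/(\sigma\sqrt{2L})\to1$ in probability, as claimed.

\paragraph{Five states.}
Here $d\sigma=\kappa$, and the radius of the ball tends to infinity. By \eqref{eq:cov} and Lindeberg's theorem, the finite-dimensional laws of $W_d$ converge to those of $W$. Moreover,
\[
\sum_k|\nabla_y\PP_{\rho_y}(K=k)|^2\le C\sigma^2\,\E_{\rho_y}|Y|^2\le C\sigma^2 .
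\]
So $W_d(y)-W_d(y')$ is subgaussian with parameter $C|y-y'|$. Dudley's chaining bound \cite[Section 8.1]{Vershynin} gives tightness on compact sets. It also shows that, on the part of any unit ball lying in the domain, $\sup|W_d|$ exceeds $t$ with probability at most $Ce^{-ct^2}$.

Summing this bound over unit balls, the probability that $\kappa W_d(y)>|y|^2/4$ for some $|y|\ge r$ tends to $0$ as $r\to\infty$, uniformly in $d$. The same holds for $W$. We may therefore restrict the maximum to a large fixed ball, and \eqref{eq:scaled} gives $d\phi\to M$.

To study $M$, write $W(y)=\gamma e^{-|y|^2/4}+\widetilde W(y)$, where $\gamma=W(0)$ is standard normal and independent of $\widetilde W$. Given $\widetilde W$, the maximum $M$ is a continuous, strictly increasing function of $\gamma$. Its law therefore has no atoms. This function tends to $-\infty$ as $\gamma\to-\infty$. It is positive at $\gamma=0$, because $\widetilde W(0)=0$ and $\nabla\widetilde W(0)\ne0$ almost surely. Its zero is thus finite and negative, which gives $1/2<\beta<1$. This completes the proof of part (A).\qed

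\begin{proof}[Proof of Corollary~\ref{cor:census}]
The first two rows follow from Theorem~\ref{thm:main}. There is no fixed point at all exactly when $f_a(de_a)=0$ for all $a$ and $\Zm=0$. The first condition has probability $(1-1/q)^q$. These $q$ entries change $\bar X$ on $\cP$ by at most $Ce^{-cd}$. By \eqref{eq:field}, the limit laws in (A) persist after conditioning on them, which gives the third row.

Finally, there are at most $qe^{CN\log d/d}$ nearly homogeneous configurations. For $q\le4$ we have $\log d/d=o(\sigma)$, so they do not affect the exponential growth rate.
\end{proof}

\section{Equality of the Quenched and Annealed Entropies}\label{sec:quenched}

In this section and the next the rule is typical. A pair of configurations is a configuration over $A=S^2$. We denote its type, marginal and conditional laws by $\tmu$, $\trho$ and $\tp_\alpha$. For a law on $S^2$, let $\delta(\cdot)$ be its mass off the diagonal. Thus $\delta=\delta(\trho)$ is the normalized Hamming distance of the pair.

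For $\tau\in\{0,1/2\}$, let $\tPhi_\tau$ be the functional \eqref{eq:Phi} with weights
\[
w_{(a,b)}=f_a(K')\,\big(\tau+(1-\tau)f_b(K'')\big).
\]
For $\tau=0$ these weights count pairs of fixed points. For $\tau=1/2$ the second configuration is arbitrary, and pays a factor $1/2$ for each unsatisfied node. Clearly $\tPhi_0\le\tPhi_{1/2}$.

\paragraph{Pairs are close or almost independent.}

\begin{lemma}\label{lem:pair}
There is a constant $\delta_0\in(0,1/(8q)]$ with the following property. If both marginals of $\trho$ have all entries at least $3/(4q)$, then
\begin{align}
\tPhi_{1/2}(\tmu)&\le C\eps-c\min(d\delta,1)&&\text{if }\delta\le\delta_0,\label{eq:near}\\
\tPhi_0(\tmu)&\le C(\eps+d^{-1/2})-D(\trho\|u\otimes u)-\tfrac d4I(\tmu)&&\text{if }\delta\ge\delta_0.\label{eq:far}
\end{align}
\end{lemma}

\begin{proof}
Let $\tp$ have both marginals in $\cP$. By (R1) and (R2),
\begin{equation}\label{eq:w}
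\E_{\tp}\,w_{(a,b)}=\frac1q\Big[1-(1-\tau)\Big(1-\frac1q\Big)\big(1-\mathbf 1_{a=b}\PP_{\tp}(K'=K'')\big)\Big]+O(\eps).
\end{equation}
With $\lambda=d\,\delta(\tp)$ we claim that
\begin{equation}\label{eq:anti}
\PP_{\tp}(K'=K'')\le\min\big(C\lambda^{-1/2},\,1-c\min(\lambda,1)\big).
\end{equation}
For some state $j$, the difference $K'_j-K''_j$ is a sum of $d$ independent steps that equal $+1$ with probability between $\delta(\tp)/q$ and $1-1/(2q)$. No value of a step has probability above $1-\delta(\tp)/(2q)$. The Kolmogorov--Rogozin inequality \cite[Chapter III]{Petrov} says that a sum of $d$ independent integer variables with atoms at most $1-x$ has atoms at most $C/\sqrt{dx}$. This gives the first bound, and the second for large $\lambda$. For bounded $\lambda$, exactly one of the $d$ samples is off the diagonal with probability at least $c\lambda$, and then $K'\ne K''$. This proves \eqref{eq:anti}.

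Choosing $\theta=0$ gives
\[
\tPhi_\tau(\tmu)\le H(\trho)-\frac d4I(\tmu)-\sum_\alpha\trho_\alpha B_\alpha,\qquad B_\alpha=\frac d4D(\tp_\alpha\|\trho)-\log\E_{\tp_\alpha}w_\alpha .
\]
There are three cases for each $\alpha$.
\begin{itemize}
\item A marginal of $\tp_\alpha$ lies outside $\cP$. Then $B_\alpha\ge cd$ by Pinsker's inequality.
\item Both marginals lie in $\cP$ and $\delta(\tp_\alpha)<\delta/2$. Then $B_\alpha\ge d\delta/32+\log q-C\eps$, by \eqref{eq:half} and \eqref{eq:w}.
\item Otherwise, \eqref{eq:w} and \eqref{eq:anti} apply with $\lambda\ge d\delta/2$.
\end{itemize}
In all cases $B_\alpha\ge\log q+c_1\min(d\delta,1)-C\eps$ for a constant $c_1>0$. By Fano's inequality, $H(\trho)\le\log q+h(\delta)+\delta\log q$. Choose $\delta_0\le1/(8q)$ with $h(\delta_0)+\delta_0\log q\le c_1/2$. Considering separately the ranges $\delta<d^{-q}$, $d^{-q}\le\delta\le1/d$ and $1/d\le\delta\le\delta_0$, we get
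\[
h(\delta)+\delta\log q\le\eps+\tfrac{c_1}2\min(d\delta,1).
\]
This proves \eqref{eq:near}. If $\delta\ge\delta_0$ and $\tau=0$, all three cases give $B_\alpha\ge2\log q-C(\eps+d^{-1/2})$, which proves \eqref{eq:far}.
\end{proof}

Consequently, a pair type as in Lemma~\ref{lem:pair} with $\tPhi_0(\tmu)\ge-\eps$ satisfies
\begin{equation}\label{eq:dich}
\delta\le C_1\eps/d\qquad\text{or}\qquad|\trho-u\otimes u|^2+d\,I(\tmu)\le d^{-1/5},
\end{equation}
for a constant $C_1$.

\paragraph{The independent pair dominates.}
The error term in \eqref{eq:far} is larger than $\phi$, so the second alternative in \eqref{eq:dich} requires an estimate with no additive error. Call $\tmu$ a \emph{coupling} of $\mu$ if both of its one-configuration types equal $\mu$. The independent coupling is written $\mu\otimes\mu$.

\begin{lemma}\label{lem:local}
If a coupling $\tmu$ of $\mu$ satisfies the second alternative in \eqref{eq:dich}, then
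\[
\tPhi_0(\tmu)\le2\Phi(\mu)-c\,|\tmu-\mu\otimes\mu|^2 .
\]
\end{lemma}

\begin{proof}
Use the coordinates $(\trho,\Gamma)$, where $\Gamma=\tmu-\trho\otimes\trho$. In these coordinates the conditions for being a coupling of $\mu$ are affine. Let $(\trho^0,\Gamma^0)$ be the coordinates of $\mu\otimes\mu$, and put
\[
x=\trho-\trho^0,\qquad v=\Gamma-\Gamma^0,\qquad\Delta^2=|x|^2+d|v|^2 .
\]
Both $\trho$ and $\trho^0$ equal $u\otimes u+o(1)$. Since $I(\mu\otimes\mu)=2I(\mu)\le2I(\tmu)$, Pinsker's inequality shows that $\Gamma$ and $\Gamma^0$ are $o(d^{-1/2})$. Thus $\Delta=o(1)$. Also $|\tmu-\mu\otimes\mu|\le C\Delta$.

\emph{Step 1: the terms that do not involve the rule.} Let
\[
\Psi=H(\trho)-\tfrac d2I(\tmu)=\tfrac d2H(\tmu)-(d-1)H(\trho),
\]
and follow the segment $(\trho^0+tx,\Gamma^0+tv)$. Among couplings, both entropies are maximal at the independent one. Hence $\Psi'(0)=0$. With $\psi(r)=(1+r)\log(1+r)-r$ we have
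\[
I(\tmu)=\sum_{\alpha,\alpha'}\trho_\alpha\trho_{\alpha'}\,\psi\Big(\frac{\Gamma(\alpha,\alpha')}{\trho_\alpha\trho_{\alpha'}}\Big).
\]
Since $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$, along the segment
\[
I''\ge c|v|^2-o(d^{-1/2})|x||v|-o(d^{-1})|x|^2 .
\]
The second derivative of $H(\trho)$ is at most $-|x|^2$. So $\Psi''\le-c\Delta^2$, and
\begin{equation}\label{eq:s1}
H(\trho)-\tfrac d2I(\tmu)\le2H(\rho)-dI(\mu)-c\Delta^2 .
\end{equation}

\emph{Step 2: the marginals of the conditional laws.} For $\alpha=(a,b)$ we have $\tp_\alpha=\trho+\Gamma(\alpha,\cdot)/\trho_\alpha$. At the independent coupling this equals $p_a\otimes p_b$. Let $p'_\alpha,p''_\alpha$ be the marginals of $\tp_\alpha$. Both marginals of $\trho$ equal $\rho$, so
\[
|p'_\alpha-p_a|+|p''_\alpha-p_b|\le C(|v|+|\Gamma^0||x|)\le C\Delta/\sqrt d,\qquad|\tp_\alpha-p'_\alpha\otimes p''_\alpha|\le C\Delta .
\]
The coupling condition gives $\sum_b\trho_{(a,b)}\,p'_{(a,b)}=\rho_ap_a$, and likewise for $p''$. When we expand $J_a$ around $p_a$, the linear terms therefore cancel. The Hessian bound in \eqref{eq:J} gives
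\begin{equation}\label{eq:s2}
\sum_{\alpha=(a,b)}\trho_\alpha\big[J_a(p'_\alpha)+J_b(p''_\alpha)\big]\ge2\sum_a\rho_aJ_a(p_a)-C\eps\Delta^2 .
\end{equation}

\emph{Step 3: the correlation between the two constraints.} Let $g=g_{a,p'_\alpha}(K')$ and $g'=g_{b,p''_\alpha}(K'')$. Using the sum of their two tilts in the definition of $J_\alpha$, we obtain
\[
J_\alpha(\tp_\alpha)\ge J_a(p'_\alpha)+J_b(p''_\alpha)-\log\E_{\tp_\alpha}[gg'] .
\]
Each of $g,g'$ is a function of $d$ independent states. Let $g_j,g'_j$ be their parts of degree $j$ in the orthogonal (Efron--Stein) decomposition. Let $r$ be the maximal correlation of the two coordinates under $\tp_\alpha$. By Step 2, $r\le C\Delta$. Expanding in products of the singular functions of $\tp_\alpha$ gives
\[
\E[gg']\le1+\sum_{j\ge1}r^j\|g_j\|_2\|g'_j\|_2 .
\]
By Lemma~\ref{lem:tilt}, $g_1=0$, $\|g_2\|_2^2\le\binom d2(C\eps/d)^2\le C\eps^2$ and $\|g\|_2\le C$. The same holds for $g'$. Hence $\log\E[gg']\le C(\eps^2+\Delta)\Delta^2$.

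Together with \eqref{eq:s1} and \eqref{eq:s2}, this gives $\tPhi_0(\tmu)\le2\Phi(\mu)-(c-o(1))\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(B)]
By part (A), almost all rules are typical and have $|\phi|\ge\sigma/\log d$. Fix such a rule. Lemma~\ref{lem:ann} and Markov's inequality settle the case $\phi<0$, and give the upper bound when $\phi>0$.

Suppose that $\phi>0$. Let $\mu^\circ$ attain $\phi$, choose admissible types $\mu=\mu^\circ+O(1/N)$, and put $Z=Z_\mu$. Then $\E Z=e^{N\phi+o(N)}$. Write $\E Z^2$ as a sum over the couplings $\tmu$ of $\mu$.

The couplings with $\tPhi_0<-\eps$ contribute an amount tending to $0$. Counting the configurations in a Hamming ball, those with $\delta\le C_1\eps/d$ contribute at most $\E Z\cdot e^{CN\eps\log d/d}$. This is negligible compared with $(\E Z)^2$, because $\eps\log d/d=o(\sigma/\log d)$. By \eqref{eq:dich}, all remaining couplings obey Lemma~\ref{lem:local}.

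Appendix~\ref{app:ssc} deduces from these facts that $Z/\E Z$ converges in distribution to an almost surely positive variable. Since $\Zm\ge Z$, the lower bound follows.
\end{proof}

\section{Freezing and the Overlap Gap}\label{sec:frozen}

A node is \emph{frozen} in a set of fixed points if it has the same state in all of them. The cavity analysis of \cite{KBZ} describes the clusters that contain typical solutions, and finds at $d=4$ that unfrozen solutions can coexist with them. For typical rules of large degree we can describe every cluster of mixed fixed points.

\begin{theorem}\label{thm:frozen}
Fix $q\ge2$. For almost all rules the following hold w.h.p.
\begin{itemize}
\item[(i)] The normalized distance $\delta$ between any two mixed fixed points satisfies $\delta\le C\eps/d$ or $|\delta-(1-1/q)|\le Cd^{-1/10}$. The first alternative is therefore an equivalence relation, whose classes we call clusters.
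\item[(ii)] In every cluster, all but at most $C\eps N/d$ nodes are frozen.
\item[(iii)] If $\phi>0$, the number of clusters is $e^{N(\phi+O(\eps/d))}$.
\end{itemize}
\end{theorem}

Part (i) is the overlap gap property \cite{Gamarnik}. For $q=2$, part (ii) bounds the fraction of unfrozen nodes by $Cd^{-5/4}\sqrt{\log d}$. For rules with no homogeneous fixed point, the theorem covers all fixed points.

\begin{proof}
By Lemma~\ref{lem:first} and Markov's inequality, w.h.p.\ $Z_\mu\le e^{N(\Phi(\mu)+\eps)}$ for all types $\mu$. The same holds for all pair types, with $\tPhi_0$ and with $\tPhi_{1/2}$. On this event every mixed fixed point satisfies \eqref{eq:bal}, and every pair of them satisfies \eqref{eq:dich}. This proves (i).

Let $U(\mathbf s')$ be the number of unsatisfied nodes of $\mathbf s'$. If $\mathbf s$ is a fixed point, the pair $(\mathbf s,\mathbf s')$ has weight $2^{-U(\mathbf s')}$ for $\tau=1/2$. By \eqref{eq:near}, there are constants $c_2,C_2$ such that, on the same event,
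\begin{equation}\label{eq:barrier}
U(\mathbf s')\ge N\big(c_2\min(d\delta,1)-C_2\eps\big)
\end{equation}
whenever $\mathbf s'$ is at distance $\delta\le\delta_0$ from a mixed fixed point.

Put $C_3=\max(C_1,2C_2/c_2)$ and $\eta=c_2/4$. Consider sets $\Omega$ of nodes with $C_3\eps N/d\le|\Omega|\le2C_3\eps N/d$. We claim that w.h.p., for every such set, at most $\eta d|\Omega|$ nodes outside $\Omega$ have two or more edges into $\Omega$. To see this, reveal the partners of the half-edges of $\Omega$ one at a time. Each lands on a node already reached with probability at most $C\eps$. The probability of at least $\eta d|\Omega|$ such events is at most $(C\eps)^{\eta d|\Omega|}\le e^{-\eta d|\Omega|}$. There are at most $d^{C|\Omega|}$ sets of each size in this range, so a union bound proves the claim.

Suppose now that the cluster of $\mathbf s$ has more than $C_3\eps N/d$ unfrozen nodes. Each member of the cluster differs from $\mathbf s$ on at most $C_1\eps N/d$ nodes. We can therefore choose members $\mathbf s^1,\dots,\mathbf s^t$ whose difference sets have a union $\Omega$ of size in the above range. Define $\mathbf s'$ to equal $\mathbf s$ outside $\Omega$. For $i\in\Omega$, choose $j(i)$ with $s^{j(i)}_i\ne s_i$, and put $s'_i=s_i^{j(i)}$.

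A node outside $\Omega$ with no edge into $\Omega$ sees the same states in $\mathbf s'$ as in $\mathbf s$. If it has exactly one such edge, leading to $i$, it sees the same states as in $\mathbf s^{j(i)}$. In both cases it is satisfied. Hence $U(\mathbf s')\le|\Omega|+c_2d|\Omega|/4$. But \eqref{eq:barrier} gives $U(\mathbf s')\ge c_2d|\Omega|/2$, a contradiction for large $d$. This proves (ii).

By (ii), a cluster has at most $q^{C\eps N/d}$ elements. So (iii) follows from Theorem~\ref{thm:main}(B).
\end{proof}

\section*{Conclusion}

We have determined the limit, for a fixed alphabet and large degree, of the census of mixed fixed points of outer-totalistic rules on random regular graphs.
\begin{itemize}
\item Mixed fixed points exist for almost all rules when $q\le4$, for half of the rules when $q\ge6$, and for an intermediate proportion when $q=5$.
\item For almost all rules that have them, their entropy equals the annealed one. The gap between the two entropies reported in \cite{KBZ} for \texttt{+-00} and \texttt{+-0+} can occur only for a vanishing proportion of binary rules.
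\item For almost all such rules they form exponentially many small, distant clusters, and every cluster is frozen.
\end{itemize}
The results are asymptotic in $d$ and say nothing about a particular small degree. For $q\ge5$ we have not counted the nearly homogeneous fixed points, which can exist only when the rule has a homogeneous one. We have no closed form for $\beta$. Theorem~\ref{thm:frozen} establishes the geometry that is conjectured to make search hard, but it is not a lower bound on running time. It would also be interesting to find the critical number of states for periodic orbits, and for rules that are invariant under permutations of the states.

\begin{thebibliography}{99}
\bibitem{APZ} B. Aubin, W. Perkins and L. Zdeborov\'a, Storage capacity in symmetric binary perceptrons, arXiv:1901.00314.
\bibitem{BBS} \'A. Backhausz, C. Bordenave and B. Szegedy, Typicality and entropy of processes on infinite trees, arXiv:2102.02653.
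\bibitem{BAKZ} F. Behrens, G. Arpino, Y. Kivva and L. Zdeborov\'a, (Dis)assortative partitions on random regular graphs, arXiv:2202.10379.
\bibitem{BHZ} F. Behrens, B. Hudcov\'a and L. Zdeborov\'a, Dynamical phase transitions in graph cellular automata, arXiv:2310.15894.
\bibitem{CEH} A. Coja-Oghlan, C. Efthymiou and S. Hetterich, On the chromatic number of random regular graphs, arXiv:1308.4287.
\bibitem{Drossel} B. Drossel, Random Boolean networks, arXiv:0706.3351.
\bibitem{GSV} A. Galanis, D. \v Stefankovi\v c and E. Vigoda, Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region, \emph{J. ACM} 62 (2015).
\bibitem{Gamarnik} D. Gamarnik, The overlap gap property: a topological barrier to optimizing over random structures, \emph{PNAS} 118 (2021).
\bibitem{Janson} S. Janson, Random regular graphs: asymptotic distributions and contiguity, \emph{Combin. Probab. Comput.} 4 (1995), 369--405.
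\bibitem{KBZ} C. Koller, F. Behrens and L. Zdeborov\'a, Counting and hardness-of-finding fixed points in cellular automata on random graphs, arXiv:2406.01710.
\bibitem{MTBD} S. Marcus, A. M. Turner, G. Bunin and B. Derrida, Fixed points of Boolean networks with sparse connections, arXiv:2603.01008.
\bibitem{MH} C. Marr and M.-T. H\"utt, Outer-totalistic cellular automata on graphs, arXiv:0812.2408.
\bibitem{PP} K. Panagiotou and M. Pasch, Satisfiability thresholds for regular occupation problems, arXiv:1811.00991.
\bibitem{Petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.
\bibitem{RW} R. W. Robinson and N. C. Wormald, Almost all regular graphs are Hamiltonian, \emph{Random Structures Algorithms} 5 (1994), 363--374.
\bibitem{Stout} W. F. Stout, \emph{Almost Sure Convergence}, Academic Press, 1974.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
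\bibitem{Wolfram} S. Wolfram, Universality and complexity in cellular automata, \emph{Physica D} 10 (1984), 1--35.
\end{thebibliography}

\appendix

\section{Derivation of the First Moment}\label{app:first}

We prove Lemma~\ref{lem:first}. A matching is \emph{compatible} with a labeling of the half-edges if it joins each label $e=(\alpha,\alpha')$ to its reverse $\bar e=(\alpha',\alpha)$. For a labeling with admissible empirical law $\mu$, a uniform matching is compatible with probability
\[
\pi(\mu)=\frac{\prod_{\alpha<\alpha'}(n\mu(\alpha,\alpha'))!\,\prod_\alpha(n\mu(\alpha,\alpha)-1)!!}{(n-1)!!}=N^{O(1)}e^{-nH(\mu)/2}.
\]
Choosing first the states of the nodes and then the labels, we get
\[
\E Z_\mu=\binom N{N\rho}\,\pi(\mu)\prod_\alpha e^{n\rho_\alpha H(p_\alpha)}\,\E_{p_\alpha}\Big[\prod_{i\le N\rho_\alpha}w_\alpha(K_i)\,;\ \sum_iY_i=0\Big],
\]
where the $(K_i,Y_i)$ are independent copies of $(K,Y)$. On the event $\sum_iY_i=0$ we may insert the factors $e^{\theta\cdot Y_i}$. The last expectation is therefore at most $e^{-N\rho_\alpha J_\alpha(p_\alpha)}$. Stirling's formula gives the upper bound.

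If the infimum is attained, that expectation equals $e^{-N\rho_\alpha J_\alpha(p_\alpha)}$ times the probability that $\sum_iY_i=0$ under the tilted law, for which $Y$ is centered. For aperiodic weights and positive $p_\alpha$, attainment means that $dp_\alpha$ is interior to the convex hull of the support of $w_\alpha$. This is an open condition, and the tilt depends smoothly on $p_\alpha$. By the lattice local limit theorem, the probability is of order $N^{-(|A|-1)/2}$, locally uniformly. Collecting the powers of $N$ gives $N^{-\ell/2}$ with $\ell=|A|(|A|+1)/2-1$.

To approximate $\mu^\circ$, round $N\rho^\circ$ and the off-diagonal entries of $n\mu^\circ$, and let the row sums determine the diagonal. Since $n$ is even, the number of odd diagonal entries is even. Pair the corresponding states, and for each pair move one unit from each of its two diagonal entries to its two off-diagonal entries.\qed

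\section{Properties of a Typical Rule}\label{app:typ}

\begin{proof}[Proof of Lemma~\ref{lem:typ}]
For every rule, the quantities in (R1)--(R3) are Lipschitz in their parameters, with constants polynomial in $d$. It suffices to prove the bounds on nets of polynomial size. We therefore need a failure probability at most $d^{-C'}$ at each point, with $C'$ as large as we wish.

In (R1) we have a linear form in the $\xi_a(k)$. The sum of its squared coefficients is at most
\[
\max_k\PP_p(K=k)\cdot\E_p[(Y^j)^2e^{2\theta\cdot Y}]\le C\sigma^2 .
\]
Hoeffding's inequality gives the claim. In (R3), looking only at the count of the most likely state gives $\max_k\PP_p(K=k)\le C(dm(p))^{-1/2}\le C(\log d)^{-3/2}$. Hoeffding's inequality applies again.

In (R2) we have a quadratic form in the variables $\xi$, minus its mean. Its matrix has the entries $\PP_{\tp}(K'=k,K''=k')$. These sum to $1$, and all row and column sums are at most $C\sigma^2$. Both the operator norm and the squared Hilbert--Schmidt norm are thus at most $C\sigma^2$. By the Hanson--Wright inequality \cite[Theorem 6.2.1]{Vershynin}, a deviation $t\le1$ has probability at most $2e^{-ct^2/\sigma^2}$. Take $t=C\eps$.

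By (R3), it remains to prove (R4) when $1/(4d)\le m(p)\le(\log d)^3/d$. Let $i$ and $i'$ be the most likely and the second most likely state, so that $p(i')\ge1/(4qd)$. By Markov's inequality, $d-K_i\le2(\log d)^3$ with probability at least $1/2$. There are at most $(\log d)^C$ such count vectors. One of them, say $k$, therefore has probability at least $(\log d)^{-C}$.

Consider the segment $k+j(e_{i'}-e_i)$, $0\le j\le j_0=\lceil C'\log\log d\rceil$. The probability of each point is at least $(\log d)^{-4}$ times that of its predecessor. Every point thus has probability $d^{-o(1)}$. Over all $p$ there are at most $(\log d)^C$ possible segments, and $f_a\equiv1$ on a given one with probability at most $q^{-j_0}$. For large $C'$, almost all rules have a zero of each $f_a$ on each segment. This proves (R4).

For (R5), there are at least $cd$ candidates $k^*$ that involve disjoint entries of the table. Each succeeds with probability $q^{-q^2}$.
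\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $\Lambda_0(\theta)=\log\E_pe^{\theta\cdot Y}$. On the unit ball of $V$ it is strongly convex and has bounded derivatives up to order $3$, uniformly in $d$ and $p\in\cP$. Also $\nabla\Lambda_0(0)=0$ and $\nabla^2\Lambda_0(0)=\mathsf C_p$, where $\mathsf C_p=\operatorname{diag}(p)-pp^{\top}$.

By (R1), the function $\Lambda(\theta)=\log\E_p[qf_a(K)e^{\theta\cdot Y}]$ differs from $\Lambda_0$ by $O(\eps)$, together with its first two derivatives. It is convex on $V$, so it has a unique minimizer $\theta$, and $|\theta|\le C\eps$. The minimum is $\Lambda(0)+O(\eps^2)=X_a(p)+O(\eps^2)$. This gives the first formula in \eqref{eq:J} and the bound on $\E_p\,g_{a,p}^2$.

Under the tilted law, $Y$ is centered and has covariance $\mathsf C=\nabla^2\Lambda(\theta)=\mathsf C_p+O(\eps)$. The $d$ states are exchangeable, so each has law $p$. If $p^{(2)}$ is the joint law of two of them, then $\mathsf C=\mathsf C_p+(d-1)(p^{(2)}-p\otimes p)$. Hence $p^{(2)}=p\otimes p+O(\eps/d)$.

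The derivative of $X_a$ in a direction $x\in V$ is $\sqrt d\;\E_p[\xi_a(K)\sum_bx_bY_b/p(b)]$, which (R1) bounds. Finally,
\[
dH(p)-J_a(p)=\inf_\lambda\Big[\log\sum_k\binom dkf_a(k)e^{\lambda\cdot k}-d\,\lambda\cdot p\Big].
\]
By Legendre duality its Hessian on $V$ is $-d\,\mathsf C^{-1}$. The Hessian of $dH(p)$ is $-d\,\mathsf C_p^{-1}$. Thus $\nabla^2J_a=d(\mathsf C^{-1}-\mathsf C_p^{-1})=O(\eps d)$.
\end{proof}

\section{Conditioning on Short Cycles}\label{app:ssc}

We keep the rule, the types $\mu\to\mu^\circ$ and the variable $Z=Z_\mu$ from the proof of Theorem~\ref{thm:main}(B). All limits are as $N\to\infty$.

The numbers $\mathcal C_k$ of $k$-cycles, $k\ge1$, converge jointly to independent Poisson variables with means $\lambda_k=(d-1)^k/(2k)$. We use the small subgraph conditioning theorem in the following form \cite[Theorem 1]{Janson}. Suppose that there are numbers $t_k>-1$ with $\sum_k\lambda_kt_k^2<\infty$ such that
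\begin{equation}\label{eq:ssc}
\frac{\E[Z\prod_k(\mathcal C_k)_{j_k}]}{\E Z}\to\prod_k\big(\lambda_k(1+t_k)\big)^{j_k},\qquad\frac{\E Z^2}{(\E Z)^2}\to\exp\sum_k\lambda_kt_k^2,
\end{equation}
the first for all finite products of falling factorials. Then $Z/\E Z$ converges in distribution to an almost surely positive variable.

\paragraph{Stars.}
A \emph{star} is the list of the $d$ labels at one node. It is \emph{allowed} if it has the form $((a,b_1),\dots,(a,b_d))$ and $f_a$ equals $1$ at the count vector of the $b_i$. A labeling is allowed if all its stars are. Fixed points of type $\mu$ correspond to allowed labelings with empirical law $\mu$ that are compatible with the matching.

Let $\nu$ be the law of the star obtained by drawing $a$ from $\rho$ and $(b_i)$ from the tilted law with density $g_{a,p_a}$. Each label has law $\mu$. On allowed stars, $\nu$ is a product of one factor per label. Hence $N$ independent $\nu$-stars, conditioned on having empirical label law $\mu$, form a uniform allowed labeling with that law.

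Define two self-adjoint operators on $L^2(\mu)$. The operator $T$ reverses a label. The operator $P$ has as its kernel $P(e,e')$ the conditional law of the second label of a $\nu$-star given the first. Both preserve the space $\cH$ of centered functions. In limiting formulas they are evaluated at $\mu^\circ$. Put $t_k=\operatorname{tr}_{\cH}(PT)^k$.

\paragraph{Cycle counts.}
Weighting the graph by $Z$ amounts to choosing a uniform allowed labeling with law $\mu$, and then a uniform compatible matching. The conditioning event above has probability at least $N^{-O(1)}$, so the empirical law of the stars concentrates around $\nu$. There are thus asymptotically $Nd(d-1)\mu(e)P(e,e')$ ways to choose a node, an entering half-edge labeled $e$ and a different exiting half-edge labeled $e'$. Any fixed number of disjoint pairs of half-edges with labels $(\bar e_i,e_i)$ are all matched with probability asymptotic to $\prod_i(n\mu(e_i))^{-1}$.

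Each $k$-cycle has $2k$ rooted orientations. The mean number of $k$-cycles therefore tends to
\[
\lambda_k\sum_{e_1,\dots,e_k}\prod_{i\in\mathbb Z/k}P(e_i,\bar e_{i+1})=\lambda_k(1+t_k).
\]
Counts of families of node-disjoint cycles factorize in the same way. Families of distinct overlapping cycles have more edges than nodes and contribute $O(1/N)$. This proves the first part of \eqref{eq:ssc}. By (R5), the term in which all $e_i=(1,1)$ is positive, so $t_k>-1$.

\paragraph{Summability.}
Write $\cH=\cH_1\oplus\cH_2$, where $\cH_1$ consists of the functions of the own state and $\cH_2$ is its orthogonal complement. Put $\zeta=\sqrt{\eps/d}$. The operator $P$ is the identity on $\cH_1$. By Lemma~\ref{lem:tilt}, its norm on $\cH_2$ is at most $C\zeta^2$. By \eqref{eq:bal} and Pinsker's inequality, the compression of $T$ to $\cH_1$ has norm at most $C\zeta$. The blocks of $PT$ thus have norms at most
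\[
C\begin{pmatrix}\zeta&1\\ \zeta^2&\zeta^2\end{pmatrix}.
\]
Conjugating by $\operatorname{diag}(1,\zeta)$ shows that the spectral radius of $PT$ on $\cH$ is at most $C\zeta$. Since $(d-1)(C\zeta)^2<1$, we obtain
\begin{equation}\label{eq:det}
\exp\sum_k\lambda_kt_k^2=\det\big(\mathrm{Id}-(d-1)\,PT\otimes PT\big)^{-1/2}<\infty,
\end{equation}
where the determinant is taken on $\cH\otimes\cH$.

\paragraph{Second moment.}
Draw two independent labelings, each with empirical law $\mu$, and let $\tmu$ be their joint empirical law. We consider three ways of drawing them. Denote the law of $\tmu$ by $Q_0$ if they are uniform, by $Q$ if they are uniform among the allowed labelings, and by $R$ if they are uniform among those compatible with one fixed matching. Double counting gives $R(\tmu)=Q_0(\tmu)\pi(\tmu)/\pi(\mu)^2$. Therefore
\begin{equation}\label{eq:ratio}
\frac{\E Z^2}{(\E Z)^2}=\sum_{\tmu}Q(\tmu)\frac{\pi(\tmu)}{\pi(\mu)^2}=\sum_{\tmu}R(\tmu)\frac{Q(\tmu)}{Q_0(\tmu)} .
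\end{equation}

Put $z=\sqrt n\,(\tmu/(\mu\otimes\mu)-1)\in\cH\otimes\cH$. Let $\cH_+$ and $\cH_-$ be the eigenspaces of $\tilde T=T\otimes T$ in $\cH\otimes\cH$ for the eigenvalues $1$ and $-1$. Couplings, being symmetric, correspond to $z\in\cH_+$.

The weights of pairs of fixed points are aperiodic. Indeed, by (R5) they equal $1$ at all the count tables $\operatorname{diag}(k^*)+e_{(i,j)}-e_{(1,1)}$. At $\mu^\circ\otimes\mu^\circ$ the infima are attained, by the sums of the individual tilts. So Lemmas~\ref{lem:first} and~\ref{lem:local} bound each term of \eqref{eq:ratio} near this point by
\[
C'N^{-\dim\cH_+/2}e^{-c'\|z\|^2},
\]
with $c',C'>0$ independent of $N$. The terms outside a fixed neighborhood are negligible, by Lemma~\ref{lem:local} and the bounds in the proof of Theorem~\ref{thm:main}(B). It thus suffices to evaluate the terms with bounded $z$ and to apply dominated convergence.

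Each of $Q_0,Q,R$ arises from a sum of independent lattice vectors by conditioning on the two marginal types. The summands are pairs of independent $\mu$-labels on the $n$ half-edges for $Q_0$, and pairs of independent $\nu$-stars on the $N$ nodes for $Q$. For $R$ they are pairs of independent $\mu$-labels on the $n/2$ edges, each counted in both orientations. In each case the covariance is block diagonal for the decomposition $(\cH\otimes1)\oplus(1\otimes\cH)\oplus(\cH\otimes\cH)$, and the conditioning sets the first two components to zero.

The lattice local limit theorem now gives each probability, uniformly for bounded $z$, as the covolume of its lattice times a centered Gaussian density, up to a factor tending to $1$. The covariances and lattices are as follows.
\begin{itemize}
\item For $Q_0$: covariance $\mathrm{Id}$, on all integer tables $n\tmu$ with the given marginals.
\item For $Q$: covariance $\Sigma=\mathrm{Id}+(d-1)P\otimes P$, on those tables for which $n\trho$ is divisible by $d$. Here $\trho$ is the law of the pair of own states. By aperiodicity there is no further restriction, and $\Sigma$ is positive definite.
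\item For $R$: covariance $2\,\mathrm{Id}$ on $\cH_+$, on the symmetric tables with even diagonal.
\end{itemize}

The divisibility condition has index $d^{(q-1)^2}$ in the lattice of $Q_0$, and also in that of $R$. To check this, it suffices to show that both lattices realize every integer change of $n\trho$ with zero row and column sums. Such changes are generated by the following move, which preserves both marginal types: for some $\alpha\in S^2$, replace two edges with end states $\{(a,b),\alpha\}$ and $\{(a',b'),\alpha\}$ by $\{(a,b'),\alpha\}$ and $\{(a',b),\alpha\}$.

The ratio $Q/Q_0$ thus carries a factor $d^{(q-1)^2}$, and is supported on a fraction $d^{-(q-1)^2}$ of the lattice of $R$. These factors cancel. With $z\sim\mathcal N(0,2\,\mathrm{Id})$ on $\cH_+$, the sum \eqref{eq:ratio} converges to
\[
(\det\Sigma)^{-1/2}\;\E\,e^{-\frac12\langle z,(\Sigma^{-1}-\mathrm{Id})z\rangle}=\Big(\det\Sigma\cdot\det\big(2(\Sigma^{-1})_{++}-\mathrm{Id}\big)\Big)^{-1/2}.
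\]
Here the subscripts denote blocks with respect to $\cH_+\oplus\cH_-$. The Gaussian integral is finite by the domination above. Finally,
\[
\mathrm{Id}-(d-1)\,PT\otimes PT=\mathrm{Id}+\tilde T-\Sigma\tilde T=\Sigma\begin{pmatrix}2(\Sigma^{-1})_{++}-\mathrm{Id}&0\\2(\Sigma^{-1})_{-+}&\mathrm{Id}\end{pmatrix}.
\]
The limit of \eqref{eq:ratio} therefore equals \eqref{eq:det}. This proves the second part of \eqref{eq:ssc} and completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
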